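\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{asn}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Impulse Responses Without Invertibility: \\ Sharp Bounds and the Limits of Double Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I derive sharp bounds on structural impulse responses when invertibility fails. The data are stationary, and the structural model is a linear moving average in any finite number of white noise shocks. The researcher places a bound $\delta$ on the variance of the standardized VAR innovations that past shocks can predict. For every $\delta$, linear matrix inequalities describe exactly which responses up to a finite horizon are compatible with the data. Every smooth function of the finite-horizon covariance matrix of forecast revisions is doubly robust: its identified set has width $O(\delta)$, although the shocks can be mismeasured by $\sqrt{\delta}$. The sharp constant solves an eigenvalue problem. Under recursive identification the constant is explicit and yields a bound on the bias of local projections at any lag length, under fixed misspecification. When the reduced form is correctly specified, economies that no test can detect attain this bound up to $O(\delta^2)$. The protection weakens with the horizon $h$. For a random walk outcome, a shock ordered first, and $\delta \leq 1/2$, the identified set has width of order $\log(1+\delta h)$. In the univariate case the sign of the response is lost at $h \approx 1.39/\delta$.
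\end{abstract}

\section{Introduction}

Structural vector autoregressions (SVARs) treat the econometrician's forecast errors as if they were the economy's surprises. So do local projections (LPs, Jord\`a, 2005) that isolate a shock by controlling for lagged data. This assumption of invertibility fails whenever households, firms, or policy makers know something that the history of the observed series does not reveal (Hansen and Sargent, 1991; Lippi and Reichlin, 1993). The usual defense is that it holds approximately.

Montiel Olea, Plagborg-M{\o}ller, Qian, and Wolf (2026), henceforth MPQW, give this defense a formal basis. They add to a recursive SVAR a moving average term of size $T^{-\zeta}$, which may reflect noninvertibility, and show that the bias of LP is only $O(T^{-2\zeta})$. This double robustness is a rate for one estimator as the misspecification vanishes. It does not tell us how wrong a reported response can be for a given amount of misspecification, whether another method could do better, or which identification schemes share the protection.

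This paper answers these questions by finding the identified set. The data are any stationary, purely nondeterministic process of full rank. The structural model is a linear moving average in any finite number of white noise shocks. I measure the departure from the SVAR benchmark by the \emph{information gap}, the total variance of the standardized VAR innovations that could be predicted from past shocks. The gap is at most MPQW's noise-to-signal ratio. With as many shocks as variables and infinitely many lags, it is the sum across shocks of one minus the familiar degree of invertibility. The researcher imposes a bound $\delta$ on the gap, which need not shrink with the sample size.

The first result describes everything the data reveal. Agents who see the shocks cannot forecast the path of the data worse than the econometrician. This single inequality turns out to be the \emph{only} restriction on impulse responses up to a finite horizon. It is linear in the covariance matrix of the agents' forecast revisions. Sharp bounds under sign restrictions, or for a recursively identified shock ordered first, are therefore semidefinite programs.

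The second result shows that double robustness belongs to the identification problem itself. Take any smooth function of that covariance matrix. Examples are recursive responses, max-share responses with a simple leading eigenvalue, and the associated variance decompositions. Its identified set has width $O(\delta)$, even though the shocks can be mismeasured by $\sqrt{\delta}$. I give the exact first-order coefficient of each endpoint.

The third result makes the coefficient explicit under recursive identification. For any lag length and any $\delta<1$, the true response lies in an interval around the LP estimand whose size is computed from the LP and VAR coefficients. If the reduced form is correctly specified, the interval is sharp up to $O(\delta^2)$. The least favorable economies generate the same data as the SVAR, so no test detects them and no estimator corrects for them.

The last results locate the limits of double robustness. If the outcome is a random walk, the shock is ordered first, and $\delta \leq 1/2$, the identified set at horizon $h$ has width of order $\log(1+\delta h)$. For a univariate random walk I find the lower endpoint in closed form until it reaches zero. A degree of invertibility of 95\% then allows a measured response of 1 at horizon 12 to be 0.46 in truth, and it leaves the sign unknown from horizon 27 on. Long-run restrictions fare worst. With absolutely summable Wold coefficients and any $\delta>0$, they admit responses arbitrarily close to every rotation of the Wold responses.

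\paragraph{Literature.}
Lippi and Reichlin (1994) generate noninvertible representations with Blaschke matrices, Fern\'andez-Villaverde et al.\ (2007) give conditions for invertibility in state space models, and Plagborg-M{\o}ller (2019) uses a prior to choose among representations. Sims and Zha (2006), Sims (2012), Beaudry et al.\ (2019), and Forni, Gambetti, and Sala (2019) argue that invertibility is a matter of degree, measure it by an $R^2$, and relate that measure to the accuracy of SVARs. Plagborg-M{\o}ller and Wolf (2022) derive the bias of external-instrument SVARs under noninvertibility, as well as sharp bounds on variance decompositions when a valid instrument is available. I know of no earlier sharp bounds on impulse responses as a function of the degree of invertibility. The exercise parallels the sensitivity analyses of Conley, Hansen, and Rossi (2012), Cinelli and Hazlett (2020), and Rambachan and Roth (2023) for other identifying assumptions.

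Montiel Olea and Plagborg-M{\o}ller (2021) and Xu (2026) show that LP inference on responses to VAR innovations is robust to persistence and long horizons. Guo, Wang, and Xu (2026) study overidentified LPs under local misspecification. My results concern the distance between such estimands and the structural response, which does not vanish in large samples.

The mathematical engine of Proposition~\ref{p:set} is classical. It is the interpolation theorem of Carath\'eodory and Fej\'er (1911) and Schur (1917), in matrix form (Foias and Frazho, 1990). I include a proof by the standard isometry argument (Agler and McCarthy, 2002). Related matrix inequalities arise in stochastic realization theory (Lindquist and Picci, 2015). The logarithmic lower bound uses Fej\'er's polynomials (Zygmund, 2002).

\paragraph{Outline.}
Section~\ref{s:frame} sets up the model. Section~\ref{s:set} derives the identified set and its double robustness. Section~\ref{s:lp} treats LP bias, long horizons, and inference. Section~\ref{s:practice} reports magnitudes, and Section~\ref{s:conc} concludes. The appendix contains the proofs.

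\paragraph{Notation.}
A prime is a transpose and a star a conjugate transpose. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. The $j$-th unit vector is $e_j$. Blocks of partitioned matrices are numbered from 0. For $\delta \in [0,1)$ I write $r \equiv \sqrt{1-\delta}$.

\section{Framework}\label{s:frame}

\subsection{Model and assumptions}

The following assumption is maintained throughout.

\begin{asn}\label{a:y}
The $n$-dimensional process $\{y_t\}$ has mean zero and is covariance stationary and purely nondeterministic. Its Wold innovation has a nonsingular covariance matrix.
\end{asn}

A \emph{structural model} is a representation
\begin{equation}\label{e:model}
y_t = \sum_{k=0}^\infty \Theta_k \varepsilon_{t-k}, \qquad \sum_{k=0}^\infty \|\Theta_k\|^2<\infty,
\end{equation}
where $\varepsilon_t$ is white noise of finite dimension $m$ with identity covariance matrix, possibly on an enlarged probability space. Let $E_t^*$ be linear projection on the closed span of $\{\varepsilon_s\}_{s \leq t}$. I call it the agents' forecast.

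The econometrician regresses $y_t$ on $p \in \{0,1,\dots,\infty\}$ of its own lags. Let $\Sigma_p$ be the population residual covariance matrix, $C_0$ its lower triangular Cholesky factor, and $C_0u_t$ the residual, so that $\var(u_t)=I$. Iterating the regression gives
\begin{equation}\label{e:iter}
y_{t+k} = \sum_{l=0}^k C_{k-l}u_{t+l} + (\text{a linear function of the $p$ lags of $y_t$}),
\end{equation}
where the $C_k$ are the Cholesky responses of the VAR($p$). The lag length is \emph{adequate} if $\Sigma_p=\Sigma_\infty$. In that case $u_t$ is the standardized Wold innovation and the $C_k$ are the Wold responses.

\paragraph{The information gap.}
The part of the econometrician's innovation that agents foresee is $w_t \equiv E_{t-1}^* u_t$. The remainder is $u_t-w_t=C_0^{-1}\Theta_0\varepsilon_t$. Let $\Gamma_k \equiv E[w_{t+k}w_t']$, and define the gap
\[
d_p \equiv \tr \Gamma_0 = n-\tr(\Sigma_p^{-1}\Theta_0\Theta_0').
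\]
It is weakly decreasing in $p$. If $R_j^2$ is the $R^2$ from projecting $\varepsilon_{j,t}$ on $\{y_s\}_{s\leq t}$, then $d_\infty=n-\sum_{j=1}^m R_j^2$. For $k \geq 0$, $u_{t+k}-w_{t+k}$ is orthogonal to $w_t$. This gives an identity that I use repeatedly:
\begin{equation}\label{e:key}
\cov(u_{t+k},u_t-w_t) = \cov(u_{t+k},u_t)-\Gamma_k, \qquad k \geq 0.
\end{equation}

With unit-variance shocks, and the factor $T^{-\zeta}$ absorbed into $\alpha(L)=\sum_{l\geq1}\alpha_lL^l$, the model of MPQW is
\begin{equation}\label{e:mpqw}
y_t = \sum_{l=1}^p A_l y_{t-l} + \Theta_0[I+\alpha(L)]\varepsilon_t .
\end{equation}
Their noise-to-signal ratio is $\eta \equiv \sum_l \|\alpha_l\|_F^2$.

\begin{lem}\label{l:gap}
Let $p<\infty$. If \eqref{e:mpqw} holds and $\Theta_0$ has rank $n$, then $d_p \leq \eta$. Conversely, if $p$ is adequate, every structural model with $d_p<1$ has the form \eqref{e:mpqw} with $\eta \leq d_p/(1-d_p)$.
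\end{lem}
\begin{proof} See Appendix~\ref{ap:gap}. \end{proof}

\subsection{Estimands}

Fix a horizon $h$ and an outcome $x_t=\sum_{l=0}^h \kappa_l'y_{t-l}$ with known weights. This covers a single variable as well as a cumulated growth rate. Shock $j^* \leq n$ is \emph{recursively identified} if the first $j^*$ rows of $\Theta_0$ consist of a nonsingular lower triangular matrix followed by zeros. The response to a unit impact on $y_{j^*,t}$ is
\[
\theta_h \equiv \cov(x_{t+h},\varepsilon_{j^*,t})/\Theta_{0,j^*j^*}.
\]
Write $e \equiv e_{j^*}$ and $J \equiv (e_1,\dots,e_{j^*})$, and define
\[
c_k \equiv \frac{\sum_{l=0}^k C_{k-l}'\kappa_l}{C_{0,j^*j^*}}, \qquad
\tilde\beta \equiv \frac{\cov(J'u_t,x_{t+h})}{C_{0,j^*j^*}}.
\]
The \emph{VAR estimand} is $c_h'e$. The \emph{LP estimand} $\beta_h$ is the coefficient on $y_{j^*,t}$ when $x_{t+h}$ is projected on $J'y_t$ and $p$ lags. It equals the last entry of $\tilde\beta$. The two estimands agree when $p$ is adequate.

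The vector $J'(u_t-w_t)$ is a lower triangular transformation of the first $j^*$ shocks, with last diagonal entry $\Theta_{0,j^*j^*}/C_{0,j^*j^*}$. So $C_{0,j^*j^*}\theta_h$ is the last coefficient when $x_{t+h}$ is projected on this vector. By \eqref{e:iter},
\begin{equation}\label{e:theta}
\theta_h = \sum_{k=0}^h c_{h-k}'\cov(u_{t+k},u_t-w_t)\,J(I-J'\Gamma_0J)^{-1}J'e .
\end{equation}

\section{Sharp bounds, robust identification}\label{s:set}

In this section $p=\infty$. The \emph{identified set} of a parameter is its range over all structural models for the given process $\{y_t\}$ that have $d_\infty \leq \delta$ and satisfy the identifying restrictions.

\subsection{The identified set}

In any structural model $u_t=B(L)\varepsilon_t=\sum_{k\geq0}B_k\varepsilon_{t-k}$, where
\begin{equation}\label{e:B}
\Theta_k=\sum_{l=0}^k C_{k-l}B_l .
\end{equation}
This is a known bijection between $(\Theta_0,\dots,\Theta_h)$ and $(B_0,\dots,B_h)$. Define the \emph{news matrix} $P$ by its $n\times n$ blocks
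\[
P_{kl} \equiv B_kB_l', \qquad k,l=0,\dots,h .
\]
It is the covariance matrix of the agents' date-$t$ revision to their forecast of $(u_t,\dots,u_{t+h})$. An SVAR assumes that $P$ equals $P^\circ \equiv \diag(I_n,0,\dots,0)$. Let $Z$ be the block shift matrix, with identity blocks just below the diagonal and zeros elsewhere.

\begin{prop}\label{p:set}
Fix $m \geq n$ and $n \times m$ matrices $\Theta_0,\dots,\Theta_h$. They are the first $h+1$ coefficients of a structural model with $m$ shocks if and only if
\begin{equation}\label{e:lmi}
\sum_{j=0}^h Z^jP(Z')^j \preceq I .
\end{equation}
The model can be chosen so that $B(z)$ is rational with no poles in the closed unit disk, and so that the shocks are i.i.d.\ Gaussian if $\{y_t\}$ is Gaussian. The identified set for $P$ is the compact convex set
\[
\cP(\delta) \equiv \{P \succeq 0 : \eqref{e:lmi} \text{ holds and } \tr P_{00} \geq n-\delta\}.
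\]
\end{prop}
\begin{proof} See Appendix~\ref{ap:set}. \end{proof}

The left side of \eqref{e:lmi} is the agents' forecast error covariance matrix for the path $(u_t,\dots,u_{t+h})$, and the right side is the econometrician's. The set $\cP(\delta)$ does not depend on the data, which enter only through $C_0,\dots,C_h$ in \eqref{e:B}. Separate bounds on the gap in each equation, or a bound on $d_p$ for finite $p$, are also linear in $P_{00}$ and can replace the trace constraint.

Sharpness refers to models with white noise shocks. For Gaussian data it also holds among models with independent shocks. If the data are non-Gaussian and independence is imposed, the bounds remain valid but need not be sharp.

\begin{cor}\label{c:sdp}
Let $\delta<1$.
\begin{enumerate}
\item[i)] The identified set for the recursive response $\theta_h$ is a compact interval. It is the same whether $m=n$ or $m$ is unrestricted. If $j^*=1$, it is the range of
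\begin{equation}\label{e:frac}
\frac{\sum_{k=0}^h c_{h-k}'P_{k0}e_1}{e_1'P_{00}e_1}
\end{equation}
over $\cP(\delta)$, and its endpoints solve semidefinite programs.
\item[ii)] A vector $b \in \mathbb{R}^{n(h+1)}$ is the response of $(u_t,\dots,u_{t+h})$ to some shock in some model with $d_\infty \leq \delta$ if and only if $bb' \preceq P$ for some $P \in \cP(\delta)$. Sharp bounds on responses to a unit-variance shock, under weak sign and zero restrictions on that shock up to horizon $h$, therefore solve semidefinite programs.
\end{enumerate}
\end{cor}
\begin{proof} See Appendix~\ref{ap:sdp}. \end{proof}

\subsection{Double robustness of identification}

Many identification schemes define a shock by the forecast revisions it causes. Their output is then a function $\psi(P)$, and the SVAR reports $\psi(P^\circ)$. By \eqref{e:theta}, recursive responses have this form and are smooth near $P^\circ$.

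So are max-share responses (Francis et al., 2014). Stack $\Theta_0,\dots,\Theta_h$ in $\boldsymbol\Theta$, so that $\boldsymbol\Theta\boldsymbol\Theta'$ is linear in $P$, and let $S$ select the rows of the target variable. The responses to the max-share shock are $\boldsymbol\Theta\boldsymbol\Theta'S'f/\sqrt{\lambda}$, where $(\lambda,f)$ is the leading eigenpair of $S\boldsymbol\Theta\boldsymbol\Theta'S'$. This is smooth if, at $P^\circ$, the eigenvalue is simple and the sign normalization is strict. Finite-horizon variance decompositions for either scheme are smooth too.

For a symmetric matrix $G$ partitioned like $P$, and a square summable sequence $b=(b_1,b_2,\dots)$ in $\mathbb{R}^n$, define
\[
q_G(b) \equiv \sum_{k,l=1}^h b_k'G_{kl}b_l-\sum_{s=1}^\infty\Big(b_s'G_{00}b_s+2\sum_{k=1}^h b_s'G_{0k}b_{s+k}\Big),
\qquad
\lambda(G) \equiv \sup_{\sum_s\|b_s\|^2\leq1}q_G(b).
\]
The matrix of $q_G$ is banded and block Toeplitz outside a finite corner. The number $\lambda(G)$ is the positive part of the limit of the largest eigenvalues of its finite truncations.

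\begin{prop}\label{p:dr}
Fix $h$. Let $\psi$ be twice continuously differentiable near $P^\circ$, with symmetric gradient $G$ at $P^\circ$. As $\delta \to 0$,
\[
\max_{P\in\cP(\delta)}\psi(P)=\psi(P^\circ)+\delta\lambda(G)+O(\delta^2),
\qquad
\min_{P\in\cP(\delta)}\psi(P)=\psi(P^\circ)-\delta\lambda(-G)+O(\delta^2).
\]
\end{prop}
\begin{proof} See Appendix~\ref{ap:dr}. \end{proof}

One might expect errors of order $\sqrt\delta$. The innovation $u_t$ is contaminated by a term $w_t$ of that size, and the matrices $B_k$ for $k \geq 1$ can be equally large. But $u_t$ is white noise, so \eqref{e:key} gives $B_kB_0'=-\Gamma_k$ for $k \geq 1$. The blocks of $P$ that appear linear in the contamination are thus quadratic in it. The argument involves no estimator.

A shock picked out by sign restrictions need not be a function of $P$. For an arbitrary shock, the error made by propagating its true impact response through the VAR is bounded by a product.

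\begin{prop}\label{p:product}
In every structural model, for every shock $j$,
\[
\|\Theta_he_j-C_hC_0^{-1}\Theta_0e_j\| \leq \sqrt{d_\infty(1-R_j^2)}\;\max_{|z|=1}\Big\|\sum_{k=1}^hC_{h-k}z^k\Big\| .
\]
\end{prop}
\begin{proof} See Appendix~\ref{ap:product}. \end{proof}

The error vanishes if the VAR forecasts as well as the agents, or if the one shock is invertible. The latter is the partial invertibility of Forni, Gambetti, and Sala (2019) and Miranda-Agrippino and Ricco (2023). If $m=n$, then $1-R_j^2 \leq d_\infty$ and the error is $O(\delta)$. With more shocks than variables it can be of order $\sqrt\delta$. For example, let $y_t=r\xi_{1,t}+\sqrt\delta\,\xi_{2,t-1}$ for standardized white noise $\xi_t$, and let the shocks be $(\xi_{1,t}\pm\xi_{2,t})/\sqrt2$. The error at $h=1$ is $\sqrt{\delta/2}$.

\section{Local projections under bounded misspecification}\label{s:lp}

I now return to the recursive response $\theta_h$ and allow any lag length. The gap $d_p$ then reflects omitted lags as well as noninvertibility.

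\subsection{Worst-case bias}

Define the vector polynomial $g(z)=\sum_{k=0}^hg_kz^k$ by
\[
g_0 \equiv c_h-J\tilde\beta, \qquad g_k \equiv c_{h-k} \quad (1\leq k\leq h).
\]
When $p$ is adequate, $\sum_k g_k'u_{t+k}$ is the LP residual divided by $C_{0,j^*j^*}$. Let $g^{(j)}(z)$ be the $j$-th entry of $g(z)$, let $\bar g \equiv \max_{|z|=1}\|g(z)\|$, and set
\[
\Lambda_\pm(\rho) \equiv \max_{|z|=\rho}\ \frac12\left\{\sqrt{[\re g^{(j^*)}(z)]^2+\sum_{j\neq j^*}|g^{(j)}(z)|^2}\ \mp\ \re g^{(j^*)}(z)\right\}.
\]
Write $\Lambda_\pm \equiv \Lambda_\pm(1)$. These numbers require only the LP and VAR coefficients and a search over one frequency.

\begin{prop}\label{p:lp}
Let $\delta<1$. Each statement holds with the upper signs and with the lower signs.
\begin{enumerate}
\item[i)] For any $p$ and any recursively identified model with $d_p\leq\delta$,
\[
\pm(\theta_h-\beta_h)\leq\delta\Lambda_\pm+\frac{\delta^2}{1-\delta}\,\bar g .
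\]
If $j^*=1$, then $\pm(\theta_h-\beta_h)\leq\frac{\delta}{1-\delta}\Lambda_\pm$.
\item[ii)] If $p$ is adequate, there is such a model, with $m=n$, in which
\[
\pm(\theta_h-\beta_h)\geq\delta\Lambda_\pm-\delta^2\Big(h+\frac1{1-\delta}\Big)\bar g .
\]
If $j^*=1$, there is one in which $\pm(\theta_h-\beta_h)\geq\delta\Lambda_\pm(r)$.
\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{ap:lp}. \end{proof}

By Lemma~\ref{l:gap}, part (i) turns MPQW's $O(T^{-2\zeta})$ rate for the LP bias into an explicit bound that holds for fixed misspecification. Part (ii) shows that the leading constant cannot be improved. In the least favorable economy, the part of the innovation that agents foresee has the autocovariances of a slowly damped cycle through lag $h$. The observed process can be an exact VAR($p$).

The proposition also separates the two errors of a VAR. The LP estimand exceeds the VAR estimand by $\sum_{k=1}^h c_{h-k}'\cov(u_{t+k},u_{j^*,t})$. This error is visible in the residual autocovariances, and LP removes it exactly. The remaining error, $\theta_h-\beta_h$, is governed by the autocovariances of the unobserved $w_t$.

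\subsection{Long horizons}

In this subsection $p=\infty$. The constants $\Lambda_\pm$ grow with the horizon when responses are persistent, and the expansion above is informative only when $\delta h$ is small. The next two results cover larger values of $\delta h$.

\paragraph{An exact lower endpoint.}
Suppose $j^*=1$ and $c_k=\gamma_ke_1$ for scalars $\gamma_0,\dots,\gamma_h$. This is automatic if $n=1$. Define
\[
\theta_k^\dagger \equiv \gamma_k-\frac{\delta}{1-\delta}\sum_{l=1}^k r^l\gamma_{k-l}.
\]

\begin{prop}\label{p:exact}
In this setting, let $\delta\in(0,1)$. One model with $d_\infty=\delta$ has responses $\theta_0^\dagger,\dots,\theta_h^\dagger$. If $\theta_k^\dagger\geq0$ for all $k<h$, then $\theta_h^\dagger$ is the lower endpoint of the identified set for $\theta_h$.

In particular, if $\gamma_k=1$ for all $k$, then
\begin{equation}\label{e:rw}
\theta_h^\dagger=\frac{(1+r)r^h-1}{r},
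\end{equation}
and the identified set contains only positive values if and only if $(1+r)r^h>1$.
\end{prop}
\begin{proof} See Appendix~\ref{ap:exact}. \end{proof}

The case $\gamma_k=1$ is a random walk, with $y_t$ its increment. For small $\delta$, the sign of its response is identified up to a horizon of about $(2\log2)/\delta\approx1.39/\delta$, and no further.

\paragraph{The width at all horizons.}
Let $V \equiv \sum_{k=0}^{h+1}\|g_k-g_{k-1}\|$, with $g_{-1}=g_{h+1}=0$. If the Wold coefficients are absolutely summable, $V$ stays bounded as $h$ grows, both for a single variable and for its cumulated sum.

\begin{prop}\label{p:log}
\begin{enumerate}
\item[i)] For $\delta<1$, every recursively identified model with $d_\infty\leq\delta$ satisfies
\[
|\theta_h-\beta_h|\leq\frac{4V}{1-\delta}\log\Big(1+\frac{\delta(h+1)}4\Big).
\]
\item[ii)] Let $j^*=1$ and $c_k=\gamma\in\mathbb{R}^n$ for all $k \leq h$. There are universal constants $K_1,K_2>0$ such that, for all $n$, all $h\geq1$, and all $\delta\in(0,1/2]$, the width of the identified set lies between $K_1\|\gamma\|\log(1+\delta h)$ and $K_2\|\gamma\|\log(1+\delta h)$.
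\end{enumerate}
\end{prop}
\begin{proof} See Appendix~\ref{ap:log}. \end{proof}

\paragraph{Long-run restrictions.}
Blanchard and Quah (1989) assume that only the first shock moves the level of a variable in the long run. If $y_{1,t}$ is the growth rate of that variable, the restriction is that $e_1'\Theta(1)$ is a positive multiple of $e_1'$. It involves infinitely many horizons, so Proposition~\ref{p:dr} does not apply.

\begin{prop}\label{p:lr}
Suppose $\sum_k\|C_k\|<\infty$ and $e_1'C(1)\neq0$. For every $\delta\in(0,1)$ and every unit vector $q\in\mathbb{R}^n$, there is a model with $m=n$ and $d_\infty\leq\delta$ that satisfies the long-run restriction and
\[
\sup_{k\geq0}\|\Theta_ke_1-C_kq\|\leq\delta\sum_{k=0}^\infty\|C_k\|.
\]
\end{prop}
\begin{proof} See Appendix~\ref{ap:lr}. \end{proof}

Applying the proposition with ever smaller gaps shows that, for any $\delta>0$, the closure of the identified set contains every rotation $\{C_kq\}$ of the Wold responses. Lippi and Reichlin (1993) show that noninvertible representations can change the conclusions of Blanchard and Quah. Faust and Leeper (1997) show that long-run effects cannot be estimated reliably without further restrictions. Here the spectral density is known, and the departure from invertibility is arbitrarily small.

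\subsection{Bias-aware inference}

Collect the reduced-form coefficients in $\pi \equiv (\tilde\beta',c_0',\dots,c_h')'$. Equation \eqref{e:identity} in the appendix shows that $\theta_h=\ell(\Gamma)'\pi$, where $\ell$ is a known continuous function of $\Gamma=(\Gamma_0,\dots,\Gamma_h)$. Let $\mathcal{G}(\delta)$ be the set of autocovariances $\Gamma$ of stationary processes with $\tr\Gamma_0\leq\delta$. Given an estimator $\hat\pi$ from $T$ observations and a variance estimator $\hat\Omega$, take a union of intervals as in Conley, Hansen, and Rossi (2012):
\[
\mathrm{CI}(\delta) \equiv \bigcup_{\Gamma\in\mathcal{G}(\delta)}\Big[\ell(\Gamma)'\hat\pi\pm z_{1-a/2}\sqrt{\ell(\Gamma)'\hat\Omega\,\ell(\Gamma)/T}\Big],
\]
where $z_{1-a/2}$ is the normal quantile. At $\delta=0$ this is an ordinary LP interval.

\begin{cor}\label{c:ci}
Fix $p$ and $h$. Consider any sequence of recursively identified models with $d_p\leq\delta_T\leq\bar\delta<1$, and let $\ell_T$ be the true value of $\ell(\Gamma)$. Suppose $\sqrt T(\hat\pi-\pi_T)\overset{d}{\to}N(0,\Omega)$, $\hat\Omega\overset{p}{\to}\Omega$, and $\liminf_T\ell_T'\Omega\ell_T>0$. Then $\liminf_T \Pr(\theta_{h,T}\in\mathrm{CI}(\delta_T))\geq1-a$.
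\end{cor}
\begin{proof}
The union includes the interval for the true $\Gamma$. The sequence $\ell_T$ is bounded, and along any subsequence on which it converges, the t-statistic for that interval is asymptotically standard normal.
\end{proof}

For finite $p$, the vector $\pi$ is a smooth function of finitely many autocovariances. The high-level conditions therefore call for a central limit theorem for sample autocovariances (Hannan, 1970) and an autocorrelation-robust variance estimator. They do not require the VAR to be correct.

Some widening is unavoidable.

\begin{cor}\label{c:length}
Let $\{y_t\}$ be Gaussian and $\delta<1$. Suppose a confidence set covers $\theta_h$ with probability at least $1-a$ in every recursively identified model with i.i.d.\ Gaussian shocks and $d_\infty\leq\delta$. Then, at every sample size, its expected length is at least $1-a$ times the width of the identified set.
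\end{cor}
\begin{proof}
By Proposition~\ref{p:set}, each point of the identified set is the true value in such a model with the same data. It is thus covered with probability at least $1-a$. Integrate over these points.
\end{proof}

\section{Practical relevance}\label{s:practice}

Table~\ref{t:rw} evaluates \eqref{e:rw} for a univariate random walk. LP and VAR both report a response of 1 at all horizons, and no specification test has power. Each entry is an exact lower endpoint.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$1-\delta$ & $h=4$ & $h=8$ & $h=12$ & Last horizon with known sign \\
\midrule
0.99 & 0.96 & 0.92 & 0.88 & 137 \\
0.95 & 0.80 & 0.62 & 0.46 & 26 \\
0.90 & 0.61 & 0.29 & 0.04 & 12 \\
\bottomrule
\end{tabular}
\caption{Smallest structural response compatible with a random walk when the degree of invertibility is at least $1-\delta$.}\label{t:rw}
\end{table}

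These effects matter even for the amounts of misspecification at which MPQW illustrate the fragility of VARs. One of their benchmarks is a noise-to-signal ratio of $4/T$. With $T=240$, the model in Proposition~\ref{p:exact} has this ratio when $\delta=1/61$. Its response at $h=20$ is 0.69. The asymptotic standard deviation of LP is $\sqrt{h/T}=0.29$, so the bias exceeds one standard deviation. Under the normal approximation, a nominal 90\% LP interval covers about 72\% of the time.

More generally, when $\delta h$ is small, the ratio of bias to standard deviation in this example is about $\delta\sqrt{hT}$. This agrees with MPQW's theorem, which holds $h$ fixed and lets $\delta\sqrt T\to0$. Corollary~\ref{c:length} shows that the loss at longer horizons cannot be avoided by changing the estimator.

\section{Conclusion}\label{s:conc}

The results have three implications for applied work with linear models.
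\begin{enumerate}
\item Approximate invertibility is a sound defense of smooth finite-horizon identification schemes at short horizons. The error is at most proportional to the information gap, with a constant that can be computed from the reduced form.
\item A recursive LP can be reported together with the bounds in Proposition~\ref{p:lp}, or with the largest $\delta$ at which a conclusion survives. The data on $y_t$ cannot bound $\delta$ from above, so its value has to be argued on economic grounds.
\item For persistent outcomes the relevant quantity is $\delta h$. A high degree of invertibility alone does not justify conclusions at horizons of order $1/\delta$, or the use of long-run restrictions.
\end{enumerate}

I obtain exact endpoints in closed form only in the setting of Proposition~\ref{p:exact}. Elsewhere they must be computed from Proposition~\ref{p:set} or bracketed by Proposition~\ref{p:lp}. The interval in Corollary~\ref{c:ci} is conservative, and its theory holds the horizon fixed. Optimal inference on the identified set at horizons that grow with the sample remains open.

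\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:gap}}\label{ap:gap}
Let $\Sigma_* \equiv \Theta_0\Theta_0'$ and $S \equiv \sum_l\alpha_l\alpha_l'$. The least-squares residual covariance matrix is no larger than that of the error in \eqref{e:mpqw}, so $\Sigma_*\preceq\Sigma_p\preceq\Sigma_*+\Theta_0S\Theta_0'$. Hence
\[
d_p=\tr\{\Sigma_p^{-1}(\Sigma_p-\Sigma_*)\}\leq\tr\{\Theta_0'\Sigma_*^{-1}\Theta_0S\}\leq\tr S=\eta,
\]
because $\Theta_0'\Sigma_*^{-1}\Theta_0$ is a projection matrix. Conversely, if $p$ is adequate and $d_p<1$, then $B_0B_0'=I-\Gamma_0$ is nonsingular. With $\alpha_l \equiv B_0'(B_0B_0')^{-1}B_l$, the VAR residual is $C_0u_t=\Theta_0[I+\alpha(L)]\varepsilon_t$. Since $\sum_{l\geq1}B_lB_l'=\Gamma_0$, we get $\eta=\tr\{(I-\Gamma_0)^{-1}\Gamma_0\}\leq d_p/(1-d_p)$. \qed

\subsection{Proof of Proposition~\ref{p:set}}\label{ap:set}
\emph{Necessity.} The agents' date-$(t-1)$ forecast errors for $u_{t+k}$ and $u_{t+l}$ have covariance $\sum_{j=0}^{\min(k,l)}B_{k-j}B_{l-j}'$. This is block $(k,l)$ of the left side of \eqref{e:lmi}. The covariance matrix of a projection residual is no larger than that of the projected vector, which here is $I$.

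\emph{Sufficiency.} Append $m-n$ zero rows to each $B_k$. This makes the matrices square and preserves \eqref{e:lmi}. Let $M \equiv I-\sum_jZ^jP(Z')^j\succeq0$. Factor it as $M_{kl}=X_kX_l'$, and put $X_{-1}=0$. By the definition of $M$,
\[
X_kX_l'+B_kB_l'=X_{k-1}X_{l-1}'+\mathbf{1}(k=l=0)I, \qquad 0\leq k,l\leq h .
\]
So the matrix with block rows $(X_k,B_k)$ and the matrix with block rows $(X_{k-1},\mathbf{1}(k=0)I)$ have the same dimensions and the same row Gram matrix. There is thus an orthogonal matrix $W$ with
\[
\big(X_{k-1},\ \mathbf{1}(k=0)I\big)\,W=(X_k,B_k), \qquad
W=\begin{pmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{pmatrix}.
\]
It follows that $W_{21}=X_0$, $W_{22}=B_0$, and $B_k=W_{21}W_{11}^{k-1}W_{12}$ for $1\leq k\leq h$. Define
\[
R(z) \equiv W_{21}(I-zW_{11})^{-1}, \qquad U(z) \equiv W_{22}+zR(z)W_{12}.
\]
The first $h+1$ Taylor coefficients of $U$ are $B_0,\dots,B_h$. Since $(zR(z),I)W=(R(z),U(z))$ and $W$ is orthogonal,
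\[
I-U(z)U(z)^*=(1-|z|^2)R(z)R(z)^*
\]
wherever $I-zW_{11}$ is nonsingular. As $\|W_{11}\|\leq1$, this includes the open unit disk and all but finitely many points of the circle. The rational function $U$ is therefore bounded on the disk, has no poles on its closure, and is unitary on the circle.

Extend $u_t$ to an $m$-vector $\tilde u_t$ by appending independent standard Gaussian white noise, and set $\varepsilon_t \equiv \sum_{k\geq0}U_k'\tilde u_{t+k}$. Because $U$ is unitary on the circle, $\varepsilon_t$ is white noise with identity covariance matrix and $U(L)\varepsilon_t=\tilde u_t$. Then $y_t=C(L)(I_n,0)U(L)\varepsilon_t$ is a structural model with the required coefficients. If $\{y_t\}$ is Gaussian, so is $\{\varepsilon_t\}$.

Finally, $d_\infty=n-\tr P_{00}$, and every $P\succeq0$ factors as $P_{kl}=B_kB_l'$ with $m=n(h+1)$. This gives the identified set. It is closed and convex, and bounded because $0\preceq P\preceq I$. \qed

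\medskip
Two related facts are used below.
\begin{enumerate}
\item[(F1)] Any real rational $n\times n$ function $B(z)$ that is analytic on the closed disk and unitary on the circle defines a structural model, by the construction of $\varepsilon_t$ above.
\item[(F2)] The Taylor coefficients of any real analytic $B(z)$ with $\|B(z)\|\leq1$ on the disk satisfy \eqref{e:lmi}. Indeed, the left side of \eqref{e:lmi} is $\mathbf{T}\mathbf{T}'$, where the lower triangular block Toeplitz matrix $\mathbf{T}=(B_{k-l})$ is a compression of multiplication by $B$. Conversely, $\|B(z)\|\leq1$ in every structural model, because $BB^*=I$ almost everywhere on the circle.
\end{enumerate}
Here ``real'' means that the Taylor coefficients are real. I also use the Blaschke factor
\[
\phi(z) \equiv \frac{r-z}{1-rz}=r-\delta\sum_{l\geq1}r^{l-1}z^l ,
\]
which has modulus one on the circle and satisfies $\phi(1)=-1$.

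\subsection{Proof of Corollary~\ref{c:sdp}}\label{ap:sdp}
(i) On $\cP(\delta)$ we have $P_{00}\succeq(1-\delta)I$, so $\Theta_0$ has rank $n$. An orthogonal rotation of the shocks then makes any model recursive without changing $P$. By \eqref{e:theta},
\[
\theta_h=\sum_{k=0}^hc_{h-k}'P_{k0}J(J'P_{00}J)^{-1}J'e .
\]
This is continuous on the compact convex set $\cP(\delta)$, so its range is a compact interval. The $n\times n$ matrices $B_k=P_{k0}P_{00}^{-1/2}$ have a news matrix that is no larger than $P$ and has the same first block column. By Proposition~\ref{p:set}, they belong to a model with $m=n$, the same gap, and the same $\theta_h$.

For $j^*=1$ the formula reduces to \eqref{e:frac}. Substitute $\tilde P=sP$ with $s=1/(e_1'P_{00}e_1)$. The objective becomes linear, and the constraints become $\tilde P\succeq0$, $\sum_jZ^j\tilde P(Z')^j\preceq sI$, $\tr\tilde P_{00}\geq s(n-\delta)$, and $e_1'\tilde P_{00}e_1=1$.

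(ii) The matrix $P$ is the sum over shocks of the outer products of their stacked responses, so $bb'\preceq P$. Conversely, write $P=bb'+RR'$ with $R$ square, and apply Proposition~\ref{p:set} to the stacked responses $(b,R)$. The condition $bb'\preceq P$ is equivalent to $\left(\begin{smallmatrix}1&b'\\b&P\end{smallmatrix}\right)\succeq0$, and sign and zero restrictions are linear in $b$. \qed

\subsection{Proof of Proposition~\ref{p:dr}}\label{ap:dr}
It suffices to treat the maximum. For a square summable $b$, let $M(b)\succeq0$ have blocks $\sum_{s\geq1}b_{s+k}b_{s+l}'$, and let $\Delta(b) \equiv ZM(b)Z'-M(b)$. Then
\[
\Delta(b)_{k0}=-\sum_{s\geq1}b_{s+k}b_s' \quad (k\geq0), \qquad \Delta(b)_{kl}=b_kb_l' \quad (k,l\geq1).
\]
Hence $\tr\{G\Delta(b)\}=q_G(b)$. By Cauchy--Schwarz, every block of $\Delta(b)$ has norm at most $\|b\|^2 \equiv \sum_s\|b_s\|^2$.

\emph{Upper bound.} Take a model with $d_\infty\leq\delta$, and let $b^{(j)} \equiv (B_1e_j,B_2e_j,\dots)$. Since $w_t=\sum_{s\geq1}B_s\varepsilon_{t-s}$, we have $\Gamma_k=\sum_{s\geq1}B_{s+k}B_s'$ and $\sum_j\|b^{(j)}\|^2=d_\infty$. Equation \eqref{e:key} gives $P_{k0}=\mathbf{1}(k=0)I-\Gamma_k$. Therefore
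\[
P-P^\circ=\sum_{j=1}^m\Delta(b^{(j)}).
\]
Each block of $P-P^\circ$ thus has norm at most $\delta$, and $\tr\{G(P-P^\circ)\}\leq\delta\lambda(G)$. Taylor's theorem gives $\psi(P)\leq\psi(P^\circ)+\delta\lambda(G)+O(\delta^2)$, uniformly on $\cP(\delta)$.

\emph{Lower bound.} For any symmetric $M$, the matrix $P=P^\circ+ZMZ'-M$ satisfies
\begin{equation}\label{e:tele}
\sum_{j=0}^hZ^jP(Z')^j=I-M,
\end{equation}
because the sum telescopes and $Z^{h+1}=0$. Let $N \equiv \diag((h+1)I,hI,\dots,I)$, so that $ZNZ'-N=\diag(-(h+1)I,I,\dots,I)$. Fix $b$ with $\|b\|\leq1$. For small $\delta$, set
\[
\sigma \equiv \delta-2nh(h+1)\delta^2 \geq 0, \qquad M \equiv \sigma M(b)+2h\sigma^2N\succeq0 .
\]
The resulting $P$ satisfies \eqref{e:lmi} by \eqref{e:tele}. Also $n-\tr P_{00}\leq\sigma+2nh(h+1)\sigma^2\leq\delta$, so $P_{00}\succeq\frac12I$ when $\delta\leq1/2$.

The part of $P$ with $k,l\geq1$ is at least $2h\sigma^2I$. The blocks $P_{10},\dots,P_{h0}$, stacked, have squared norm at most $h\sigma^2$. The Schur complement of $P_{00}$ is therefore positive semidefinite, and $P\in\cP(\delta)$. Moreover $\psi(P)=\psi(P^\circ)+\delta q_G(b)+O(\delta^2)$ uniformly in $b$. Take the supremum over $b$. \qed

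\subsection{Proof of Proposition~\ref{p:product}}\label{ap:product}
Let $\nu_t$ be the residual from projecting $\varepsilon_{j,t}$ on $\{y_s\}_{s\leq t}$. It has variance $1-R_j^2$ and lies in the span of $\{\varepsilon_s\}_{s\leq t}$. For $k\geq1$, the innovation $u_{t+k}$ is orthogonal to $\{y_s\}_{s\leq t}$, so
\[
B_ke_j=\cov(u_{t+k},\nu_t)=\cov(w_{t+k},\nu_t).
\]
By \eqref{e:B}, the vector to be bounded is $\cov(\sum_{k=1}^hC_{h-k}w_{t+k},\nu_t)$. For a unit vector $v$, the spectral representation of $w_t$ bounds the variance of $v'\sum_{k=1}^hC_{h-k}w_{t+k}$ by $d_\infty\max_{|z|=1}\|\sum_{k=1}^hC_{h-k}z^k\|^2$. Apply Cauchy--Schwarz. \qed

\subsection{Proof of Proposition~\ref{p:lp}}\label{ap:lp}
The lags in \eqref{e:iter} are orthogonal to $u_t$, so $\sum_kc_{h-k}'\cov(u_{t+k},u_t)J=\tilde\beta'$. Inserting \eqref{e:key} in \eqref{e:theta} gives
\begin{equation}\label{e:identity}
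\theta_h=\Big(\tilde\beta'-\sum_{k=0}^hc_{h-k}'\Gamma_kJ\Big)(I-J'\Gamma_0J)^{-1}J'e=\beta_h-\sum_{k=0}^hg_k'\Gamma_k\tilde e,
\end{equation}
where $\tilde e \equiv J(I-J'\Gamma_0J)^{-1}J'e$. Since $\|\Gamma_0\|\leq\delta$, we have $\|\tilde e-e\|\leq\delta/(1-\delta)$ and $\|\tilde e\|\leq1/(1-\delta)$. If $j^*=1$, then $\tilde e$ is $e$ times a scalar in $[1,1/(1-\delta)]$.

Define the Hermitian matrix $K(z) \equiv -\frac12\{e\,g(z)'+\overline{g(z)}\,e'\}$. Only its $j^*$-th row and column can be nonzero. A direct calculation shows that the positive part of the largest eigenvalue of $\pm K(z)$ is the expression maximized in $\Lambda_\pm(\rho)$.

(i) Write $\Gamma_k=\int e^{ik\omega}\mu(d\omega)$, where $\mu$ is a positive semidefinite matrix measure with total trace $d_p$. Taking real parts,
\[
\mp\sum_kg_k'\Gamma_ke=\int\tr\{\pm K(e^{i\omega})\,\mu(d\omega)\}\leq\delta\Lambda_\pm .
\]
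The same representation gives
\begin{equation}\label{e:rem}
\Big|\sum_kg_k'\Gamma_k(\tilde e-e)\Big|\leq\delta\bar g\,\|\tilde e-e\|\leq\frac{\delta^2}{1-\delta}\,\bar g .
\end{equation}
Both claims follow from \eqref{e:identity}.

(ii) For $|z|=r$ and a unit vector $v\in\mathbb{C}^n$, let $M^c\succeq0$ have blocks $\delta z^k\bar z^lvv^*$. Comparing blocks shows that
\[
P^\circ+ZM^cZ'-M^c=\diag(I-vv^*,0,\dots,0)+ff^*,
\]
where $f$ stacks $f_0=rv$ and $f_k=-(\delta/r)z^kv$ for $k\geq1$. Let $P$ be the real part of this matrix. It is positive semidefinite, satisfies \eqref{e:lmi} by \eqref{e:tele}, and has $\tr P_{00}=n-\delta$. So $P\in\cP(\delta)$, with $\Gamma_k=\delta\re(z^kvv^*)$ for $k\leq h$. For this $P$,
\[
-\sum_kg_k'\Gamma_ke=\delta\,v^*K(z)v .
\]
Choose $z$ and $v$ so that $\pm v^*K(z)v=\Lambda_\pm(r)$. If $\Lambda_\pm(r)=0$, use $P^\circ$ instead. By Corollary~\ref{c:sdp}, a model with $m=n$ delivers the same $\theta_h$.

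For $j^*=1$, \eqref{e:identity} now gives $\pm(\theta_h-\beta_h)\geq\delta\Lambda_\pm(r)$. For general $j^*$, the same holds up to the error \eqref{e:rem}. Finally, Bernstein's inequality bounds the derivative of $g$ by $h\bar g$ on the disk. Hence
\[
\Lambda_\pm-\Lambda_\pm(r)\leq\max_{|z|=1}\|g(z)-g(rz)\|\leq(1-r)h\bar g\leq\delta h\bar g . \qed
\]

\subsection{Proof of Proposition~\ref{p:exact}}\label{ap:exact}
In a recursive model let $b(z) \equiv e_1'B(z)e_1$. Then $|b|\leq1$ on the disk, $b_0^2=e_1'P_{00}e_1\geq r^2$, and $\theta_h=\sum_k\gamma_{h-k}b_k/b_0$. By (F1), $B(z)=\diag(\phi(z),I_{n-1})$ defines a model. It has gap $\delta$ and responses $\theta_k^\dagger$.

For any other model with $d_\infty\leq\delta$, define $\xi(z) \equiv rb(z)/\{b_0\phi(z)\}$, and let $\xi_k$ be its Taylor coefficients at zero. Then $\xi_0=1$, and $|\xi|\leq1$ almost everywhere on the circle. Since $b/b_0=(\phi/r)\xi$,
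\[
\theta_h=\theta_h^\dagger+\sum_{k=1}^h\xi_k\theta_{h-k}^\dagger .
\]
It remains to show that $\xi_k\geq0$ for $k\geq1$. Let
\[
Q_k(z) \equiv r^k+r^{-k}-z^k-z^{-k}.
\]
This function is positive on the circle. It vanishes at $z=r$, the only possible pole of $\xi$ in the disk, and that pole is at most simple. So $z^kQ_k(z)\xi(z)$ is bounded and analytic on the disk, and the mean of $Q_k\xi$ over the circle is its constant Laurent coefficient at zero. Thus
\[
r^k+r^{-k}-\xi_k=\frac1{2\pi}\int_{-\pi}^\pi Q_k(e^{i\omega})\xi(e^{i\omega})\,d\omega\leq\frac1{2\pi}\int_{-\pi}^\pi Q_k(e^{i\omega})\,d\omega=r^k+r^{-k},
\]
as needed.

Formula \eqref{e:rw} follows by summing a geometric series, and it is decreasing in $h$. If it is positive at $h$, it is therefore the lower endpoint. Otherwise it is a nonpositive member of the identified set. \qed

\subsection{Proof of Proposition~\ref{p:log}}\label{ap:log}
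(i) We have $\Gamma_k=(2\pi)^{-1}\int e^{ik\omega}F(\omega)\,d\omega$ with $F(\omega)=\{B(e^{-i\omega})-B_0\}\{B(e^{-i\omega})-B_0\}^*$. By (F2), $\|F\|\leq4$. The mean of $\|F\|$ is at most $\tr\Gamma_0\leq\delta$. Also $\|g_k\|\leq V/2$ and $\|(1-z)g(z)\|\leq V$ on the circle, so
\[
\|g(e^{i\omega})\|\leq\frac V2\min\{h+1,\pi/|\omega|\}, \qquad |\omega|\leq\pi .
\]
The right side decreases in $|\omega|$. Its integral against $\|F\|$ is therefore largest when $\|F\|$ equals 4 on $|\omega|\leq\pi\delta/4$ and 0 elsewhere. By \eqref{e:identity},
\[
(1-\delta)|\theta_h-\beta_h|\leq2V\int_0^{\delta/4}\min\{h+1,1/x\}\,dx\leq4V\log\Big(1+\frac{\delta(h+1)}4\Big),
\]
where the last step uses $\min\{A,1/x\}\leq2A/(1+Ax)$.

(ii) Here $V\leq3\|\gamma\|$, so (i) gives the upper bound. For the lower bound, choose a real unit vector $v$ with $|(\gamma'v)(v'e_1)|\geq\|\gamma\|/2$. This is possible because the symmetric part of $\gamma e_1'$ has spectral radius $(\|\gamma\|+|\gamma'e_1|)/2$.

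Let $b(z)$ be any real scalar analytic function on the disk with $|b|\leq1$ and $b(0)=r$. By (F2), the news matrix of $B(z)=I-vv'+b(z)vv'$ lies in $\cP(\delta)$. It has $P_{00}=I-\delta vv'$ and $P_{k0}=rb_kvv'$ for $k \geq 1$. By \eqref{e:frac}, $\theta_h$ is then an affine function of $S_h(b) \equiv \sum_{k=0}^hb_k$, with slope at least $r\|\gamma\|/2$ in absolute value. I exhibit two pairs of such functions.

The first pair is $b \equiv r$ and $b=\phi$. Their values of $S_h$ differ by
\begin{equation}\label{e:small}
(1+r)(1-r^h)\geq1-e^{-\delta h/2}.
\end{equation}

For the second pair, let
\[
\chi(z) \equiv \frac{1-r}{1-rz}, \qquad s(z) \equiv \frac1{10}\sum_{l=1}^h\frac{z^{h+1-l}-z^{h+1+l}}{l}, \qquad b_\pm \equiv 1-\chi\pm\tfrac12\chi^2s .
\]
For $0<\omega\leq\pi$ we have $|\sum_{l=1}^h\sin(l\omega)/l|\leq1+\pi$. Indeed, the terms with $l\leq1/\omega$ contribute at most 1, and the rest contribute at most $\pi$ by summation by parts. Hence $|s|\leq1$ on the disk. Next, $\re(1/\chi)\geq1$ implies $\re\chi\geq|\chi|^2$. So $|1-\chi|^2\leq1-|\chi|^2$, and $|1-\chi|\leq1-|\chi|^2/2$. Thus $|b_\pm|\leq1$, and $b_\pm(0)=r$.

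The Taylor coefficients $\tau_j$ of $\chi^2$ form a probability distribution with $\sum_j\tau_j(j+1)=(1+r)/(1-r)\leq4/\delta$. For every $j\geq0$, the coefficients of $s$ up to degree $h-j$ sum to $\frac1{10}\sum_{l=j+1}^h1/l\geq\frac1{10}\log\frac{h+1}{j+1}$, where an empty sum is zero. By Jensen's inequality,
\begin{equation}\label{e:large}
S_h(b_+)-S_h(b_-)\geq\frac1{10}\sum_{j\geq0}\tau_j\log\frac{h+1}{j+1}\geq\frac1{10}\log\frac{\delta(h+1)}4 .
\end{equation}
Use \eqref{e:small} when $\delta h\leq64$ and \eqref{e:large} otherwise. In both cases the difference is at least a universal multiple of $\log(1+\delta h)$. Since $r\geq2^{-1/2}$, the claim follows. \qed

\subsection{Proof of Proposition~\ref{p:lr}}\label{ap:lr}
Let $q^\circ$ be the unit vector in the direction of $C(1)'e_1$, and let $Q$ be an orthogonal matrix with first column $q$. If $q=q^\circ$, take $B(z)=Q$. Otherwise let $v \equiv (q^\circ-q)/\|q^\circ-q\|$ and
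\[
B(z) \equiv \{I-vv'+\phi(z)vv'\}Q .
\]
By (F1) this defines a model, and its gap is $\delta$. Because $\phi(1)=-1$, we have $B(1)=(I-2vv')Q$. The reflection $I-2vv'$ maps $q^\circ$ to $q$. So $e_1'\Theta(1)=e_1'C(1)B(1)$ is a positive multiple of $q'Q=e_1'$. Finally,
\[
\Theta_ke_1-C_kq=-(v'q)\Big\{(1-r)C_k+\delta\sum_{l=1}^kr^{l-1}C_{k-l}\Big\}v,
\]
and $1-r\leq\delta$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\small
\item Agler, J., and J. E. McCarthy (2002): \emph{Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society.
\item Beaudry, P., P. F\`eve, A. Guay, and F. Portier (2019): ``When Is Nonfundamentalness in SVARs a Real Problem?'' \emph{Review of Economic Dynamics}, 34, 221--243.
\item Blanchard, O. J., and D. Quah (1989): ``The Dynamic Effects of Aggregate Demand and Supply Disturbances,'' \emph{American Economic Review}, 79, 655--673.
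\item Carath\'eodory, C., and L. Fej\'er (1911): ``\"Uber den Zusammenhang der Extremen von harmonischen Funktionen mit ihren Koeffizienten und \"uber den Picard-Landau'schen Satz,'' \emph{Rendiconti del Circolo Matematico di Palermo}, 32, 218--239.
\item Cinelli, C., and C. Hazlett (2020): ``Making Sense of Sensitivity: Extending Omitted Variable Bias,'' \emph{Journal of the Royal Statistical Society, Series B}, 82, 39--67.
\item Conley, T. G., C. B. Hansen, and P. E. Rossi (2012): ``Plausibly Exogenous,'' \emph{Review of Economics and Statistics}, 94, 260--272.
\item Faust, J., and E. M. Leeper (1997): ``When Do Long-Run Identifying Restrictions Give Reliable Results?'' \emph{Journal of Business \& Economic Statistics}, 15, 345--353.
\item Fern\'andez-Villaverde, J., J. F. Rubio-Ram\'irez, T. J. Sargent, and M. W. Watson (2007): ``ABCs (and Ds) of Understanding VARs,'' \emph{American Economic Review}, 97, 1021--1026.
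\item Foias, C., and A. E. Frazho (1990): \emph{The Commutant Lifting Approach to Interpolation Problems}. Birkh\"auser.
\item Forni, M., L. Gambetti, and L. Sala (2019): ``Structural VARs and Noninvertible Macroeconomic Models,'' \emph{Journal of Applied Econometrics}, 34, 221--246.
\item Francis, N., M. T. Owyang, J. E. Roush, and R. DiCecio (2014): ``A Flexible Finite-Horizon Alternative to Long-Run Restrictions with an Application to Technology Shocks,'' \emph{Review of Economics and Statistics}, 96, 638--647.
\item Guo, J., E. Wang, and K.-L. Xu (2026): ``Intentionally Overidentifying Local Projections,'' arXiv:2610.13269.
\item Hannan, E. J. (1970): \emph{Multiple Time Series}. Wiley.
\item Hansen, L. P., and T. J. Sargent (1991): ``Two Difficulties in Interpreting Vector Autoregressions,'' in \emph{Rational Expectations Econometrics}. Westview Press.
\item Jord\`a, \`O. (2005): ``Estimation and Inference of Impulse Responses by Local Projections,'' \emph{American Economic Review}, 95, 161--182.
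\item Lindquist, A., and G. Picci (2015): \emph{Linear Stochastic Systems}. Springer.
\item Lippi, M., and L. Reichlin (1993): ``The Dynamic Effects of Aggregate Demand and Supply Disturbances: Comment,'' \emph{American Economic Review}, 83, 644--652.
\item Lippi, M., and L. Reichlin (1994): ``VAR Analysis, Nonfundamental Representations, Blaschke Matrices,'' \emph{Journal of Econometrics}, 63, 307--325.
\item Miranda-Agrippino, S., and G. Ricco (2023): ``Identification with External Instruments in Structural VARs,'' \emph{Journal of Monetary Economics}, 135, 1--19.
\item Montiel Olea, J. L., and M. Plagborg-M{\o}ller (2021): ``Local Projection Inference Is Simpler and More Robust Than You Think,'' \emph{Econometrica}, 89, 1789--1823.
\item Montiel Olea, J. L., M. Plagborg-M{\o}ller, E. Qian, and C. K. Wolf (2026): ``Double Robustness of Local Projections and Some Unpleasant VARithmetic,'' arXiv:2405.09509, version of January 2026.
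\item Plagborg-M{\o}ller, M. (2019): ``Bayesian Inference on Structural Impulse Response Functions,'' \emph{Quantitative Economics}, 10, 145--184.
\item Plagborg-M{\o}ller, M., and C. K. Wolf (2022): ``Instrumental Variable Identification of Dynamic Variance Decompositions,'' \emph{Journal of Political Economy}, 130, 2164--2202.
\item Rambachan, A., and J. Roth (2023): ``A More Credible Approach to Parallel Trends,'' \emph{Review of Economic Studies}, 90, 2555--2591.
\item Schur, I. (1917): ``\"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt sind,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, 147, 205--232.
\item Sims, C. A., and T. Zha (2006): ``Does Monetary Policy Generate Recessions?'' \emph{Macroeconomic Dynamics}, 10, 231--272.
\item Sims, E. R. (2012): ``News, Non-Invertibility, and Structural VARs,'' \emph{Advances in Econometrics}, 28, 81--135.
\item Xu, K.-L. (2026): ``Local Projection Based Inference under General Conditions,'' \emph{Review of Economic Studies}, forthcoming.
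\item Zygmund, A. (2002): \emph{Trigonometric Series}, 3rd edition. Cambridge University Press.
\end{list}

\end{document}
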